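# Topological Chaos of Gradient Descent with Several Eigenvalues on the Edge of Stability, for an Open Set of Sharp Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one Hessian eigenvalue sits at $2/\eta$, the leading-order fluctuations of gradient descent around the central flow are periodic. When several do, the fluctuations look chaotic in experiments. We prove that chaos occurs, for every number $m\ge2$ of such eigenvalues, in the regime $f=g+\varepsilon h$ with a linear valley introduced by Berthier (2026). We assume that the critical block of the Hessian responds nearly isotropically to motion along the valley, and that the eigenvalues of the Lagrange multiplier satisfy a ratio condition. For $m=2$, the condition is that their ratio is not an integer. For any $m$, it holds if they are distinct and their ratios are less than two. Then, for all small $\varepsilon$ and over a fixed interval of slow time, the heights of the loss spikes can follow any binary sequence while the iterates stay within $O(\sqrt\varepsilon)$ of the central flow. At a nondegenerate attracting rest point of the flow this holds forever, and the local topological entropy has order exactly $\sqrt\varepsilon$. We make no claim about typical initial points.

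## 1 Introduction

**Context.** Gradient descent with learning rate $\eta$ often trains neural networks with its top Hessian eigenvalues close to $2/\eta$ [3]. Damian, Nichani and Lee [6] described the case of one such eigenvalue by a planar *self-stabilization* system, which conserves an energy and has periodic solutions. Cohen et al. [4] report that the more common case of several eigenvalues is often chaotic. This is part of their motivation for the *central flow*, which models only the time average of the iterates.

Berthier [2] placed both objects in a single formal expansion, for losses $f=g+\varepsilon h$ in which $g$ has a valley of minimizers. The central flow is the leading term. The next term, of size $\sqrt\varepsilon$, solves a matrix version of the self-stabilization system.

**Problem.** Does this next term have a simple description when several eigenvalues are critical? Berthier observes that the matrix system generically has no fixed point, and leaves open whether its solutions are periodic [2, Sec. 6 and App. C]. The irregular motion seen in experiments could be quasi-periodic, or could come from higher-order terms that vanish as $\varepsilon\to0$. It could also be chaos that is already present at leading order.

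**Contributions.** We prove that there is chaos at leading order, under a near-isotropy assumption and a ratio condition stated in Sec. 3.

- For each $m\ge2$ and an open set of losses, gradient descent has trajectories that follow the central flow while their loss spikes encode any prescribed binary sequence (Theorem 3.2).
- For these losses, the worst-case prediction horizon for the fluctuations is at most of order $\varepsilon^{-1/2}$ times the logarithm of the precision. Near a nondegenerate attracting rest point, the topological entropy is $\Theta(\sqrt\varepsilon)$ (Corollary 3.3).
- Under exact isotropy and the ratio condition, the self-stabilization system has infinitely many periodic solutions, and bounded solutions that are not quasi-periodic (Theorem 3.4).

The results concern the discrete algorithm without noise. They cover the two-eigenvalue example simulated in [2] and a family of two-layer linear networks.

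**Limitations.** We do not show that the chaotic trajectories have positive measure or that they attract other trajectories. The neighborhood of the isotropic case and the threshold on $\varepsilon$ given by the proof are very small.

**Outline.** Sec. 2 fixes the setting and Sec. 3 states the results. Sec. 4 describes the pieces from which chaotic solutions are built, and Sec. 5 joins them. Sec. 6 discusses earlier work. The appendices prove the lemmas of Sec. 4 and transfer the result to gradient descent.

## 2 Setting

Let $X$ and $Y$ be Euclidean spaces and write $z=(x,y)\in X\oplus Y$. We study
$$z(k+1)=z(k)-\eta\nabla f(z(k)),\qquad f=g+\varepsilon h,$$
where $g$ and $h$ are smooth near a point $(0,y_*)$. As in [2], the valley is $\{x=0\}$: for $y$ near $y_*$,
$$g(0,y)=0,\qquad \nabla g(0,y)=0,\qquad S(y):=\nabla_x^2g(0,y)\succ0 .$$
We assume that $\eta S(y_*)\preccurlyeq2\,\mathrm{Id}$ and that the eigenvalue $2/\eta$ of $S(y_*)$ has multiplicity $m\ge2$. Let $E_*:\mathbb R^m\to X$ be an isometry onto its eigenspace, and let
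$$\Psi:Y\to\operatorname{Sym}\mathbb R^m,\qquad \Psi[\delta y]=E_*^\top DS(y_*)[\delta y]\,E_* .$$
We assume that $\Psi$ is onto, and define
$$\mathcal M=\Psi\Psi^*,\qquad \Sigma=-2\mathcal M^{-1}\Psi[\nabla_yh(0,y_*)] .$$

The points near $y_*$ at which $2/\eta$ is an eigenvalue of multiplicity $m$ form a manifold $\mathcal Y$, with tangent space $\ker\Psi$ at $y_*$ (App. E). The gradient of $h(0,\cdot)$ on $\mathcal Y$ at $y_*$ is $\nabla_yh+\frac12\Psi^*[\Sigma]$. So when $\Sigma\succ0$, the central flow from $y_*$ is locally
$$\partial_{t_3}y_0=-\eta\nabla_{\mathcal Y}h(0,y_0),\qquad t_3=\varepsilon k,$$
and $\Sigma$ is its Lagrange multiplier at $y_*$.

In the time $t_2=\sqrt\varepsilon\,k$, the self-stabilization system of [2] reads
$$\partial_{t_2}a=\eta\,Ua,\qquad \partial_{t_2}U=\frac\eta2\,\mathcal M[\Sigma-aa^\top]. \tag{2.1}$$
Here $\sqrt\varepsilon\,a\in\mathbb R^m$ is the amplitude of the oscillations of $x$, and $\sqrt\varepsilon\,U$ is the excess of the critical block of $S$ over $2/\eta$.

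**Notations.** We write $Z=(a,U)$ and denote the vector field in (2.1) by $\mathcal X$. The letters $c$ and $C$ denote positive constants that may change from line to line. The rescaled excess loss is
$$\mathcal E(t_2)=\varepsilon^{-1}\big[f(x(k),y(k))-f(0,y(k))\big],\qquad k=\lfloor t_2/\sqrt\varepsilon\rfloor .$$

## 3 Chaos around the central flow

Our reference pairs $(\mathcal M,\Sigma)$ are those that satisfy the following condition.

**(A)** $\mathcal M$ is a positive multiple of the identity, and the eigenvalues $\sigma_1>\dots>\sigma_m>0$ of $\Sigma$ satisfy, for some integer $n\ge1$,
$$n<\frac{\sigma_1}{\sigma_2}<\dots<\frac{\sigma_1}{\sigma_m}<n+1 .$$

Each binary symbol will be encoded by two consecutive groups of spikes, which are low for $0$ and high for $1$.

**Definition 3.1.** Fix *spelling constants* $0<\Delta<\Delta'$ and $0<M_1<M_2<M_3<M_4$. A function $\varphi$ on an interval starting at $0$ *spells* $\omega\in\{0,1\}^{\mathbb N}$ if there are times $0=\tau_0<\tau_1<\cdots$, with $3\Delta\le\tau_{r+1}-\tau_r\le\Delta'$, such that the following hold wherever $\varphi$ is defined.

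- $\varphi\le M_1$ outside the intervals $I_r=[\tau_r-\Delta,\tau_r+\Delta]$.
- If $\omega_{\lfloor r/2\rfloor}=0$, then $\varphi(\tau_r)\ge M_2$ and $\varphi\le M_3$ on $I_r$.
- If $\omega_{\lfloor r/2\rfloor}=1$, then $\varphi(\tau_r)\ge M_4$.

**Theorem 3.2.** *For each $m\ge2$ there is an open set $\mathcal O_m$ of pairs $(\mathcal M,\Sigma)$, containing all pairs that satisfy (A), with the following property. Suppose that the loss of Sec. 2 has $(\mathcal M,\Sigma)\in\mathcal O_m$. Then there are $T_0,C,\varepsilon_0>0$ and spelling constants such that, for every $0<\varepsilon<\varepsilon_0$ and every $\omega\in\{0,1\}^{\mathbb N}$, some trajectory of gradient descent satisfies, for $0\le k\le T_0/\varepsilon$:*

1. *$\|x(k)\|+\|y(k)-y_0(\varepsilon k)\|\le C\sqrt\varepsilon$;*
2. *the excess loss $\mathcal E$ spells $\omega$.*

*If $y_*$ is a nondegenerate local minimizer of $h(0,\cdot)$ on $\mathcal Y$, which includes the case $\mathcal Y=\{y_*\}$, one can take $T_0=\infty$.*

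**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following hold for small $\varepsilon$.*

1. *Let $0<\delta<1/2$, and suppose that $k_\delta=C\varepsilon^{-1/2}\log(1/\delta)$ is at most $T_0/\varepsilon$. Then two of these trajectories start within $\delta\sqrt\varepsilon$ of each other and are at least $c\sqrt\varepsilon$ apart at some step $k\le k_\delta$.*
2. *Suppose that $y_*$ is a nondegenerate local minimizer of $h(0,\cdot)$ on $\mathcal Y$. Let $\Lambda_\varepsilon$ be the compact set of points whose forward orbits stay within $C\sqrt\varepsilon$ of $(0,y_*)$. Then the topological entropy of gradient descent on $\Lambda_\varepsilon$ is $\Theta(\sqrt\varepsilon)$.*

*Proof.* Suppose that $\varphi,\varphi'$ spell $\omega,\omega'$ and differ by less than $\min(M_2-M_1,M_4-M_3)$ on $[0,(2i+1)\Delta']$. In this range, each $\tau_r$ lies in some $I'_{r'}$, and conversely. Since gaps are at least $3\Delta$, induction gives $|\tau_r-\tau'_r|\le\Delta$ for $r\le2i$. Hence $\omega$ and $\omega'$ agree up to index $i$.

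Now $\mathcal E=\|x\|^2/(\eta\varepsilon)+O(\sqrt\varepsilon)$ along our trajectories (App. E). So the $2^i$ words of length $i$ give trajectories that are pairwise $c\sqrt\varepsilon$ apart at some step $k\le Ci/\sqrt\varepsilon$. This gives the lower bound on the entropy. Item 1 follows from the pigeonhole principle, since all these trajectories start in a ball of radius $C\sqrt\varepsilon$.

On that ball, $\|\mathrm{Id}-\eta\nabla^2f\|\le1+C\sqrt\varepsilon$. For $L\ge1$, an $L$-Lipschitz self-map of a compact subset of $\mathbb R^d$ has entropy at most $d\log L$ [9, Sec. 3.2]. This gives the upper bound. ∎

**Examples.**

- *The example of [2, Fig. 2].* There $m=2$, the map $\Psi$ is a bijective isometry, and $\Sigma=\left(\begin{smallmatrix}4&\sqrt2\\ \sqrt2&2\end{smallmatrix}\right)$. The ratio of the eigenvalues is $2+\sqrt3$ and $\mathcal Y$ is a point. All conclusions apply, with $T_0=\infty$.
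- *Linear networks.* Let $f=\frac12\|Wx\|^2+\frac\varepsilon2\|WW'-A\|_F^2$, with $y=(W,W')$ a pair of $m\times m$ matrices and $A$ symmetric. This is the square loss of a two-layer linear network whose input covariance is $\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. At $W=\sqrt{2/\eta}\,\mathrm{Id}$ and $W'=\mathrm{Id}$, we have $\mathcal M=(8/\eta)\,\mathrm{Id}$, and $\Sigma$ is a positive multiple of $A-W$. So (A) is a condition on the target alone.
- *Random valleys.* Let $\Psi[\delta y]=d^{-1/2}\sum_{i\le d}\delta y_i\,G_i$, where the $G_i$ are independent standard Gaussian elements of $\operatorname{Sym}\mathbb R^m$. Then $\mathcal M\to\mathrm{Id}$ as $d\to\infty$. For a fixed $\Sigma$ as in (A), the pair lies in $\mathcal O_m$ with probability tending to one.

Theorem 3.2 follows from a robust statement about (2.1). A *forcing* is a function $F(t,p)$ of time and of an initial state $p$, such that $p\mapsto F(\cdot,p)$ is continuous into $L^1_{\rm loc}(\mathbb R)$.

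**Theorem 3.4.** *Assume (A). There are $\delta_0,R_0>0$ and spelling constants with the following property. For every forcing with $\|F\|\le\delta_0$ and every $\omega$, there is a state $p$ such that the solution of*
$$\partial_{t_2}Z=\mathcal X(Z)+F(t_2,p),\qquad Z(0)=p,$$
*satisfies $\|Z\|\le R_0$ for all $t_2\ge0$, and $\|a\|^2$ spells $\omega$. If $F=0$ and $\omega$ is periodic, the solution can be chosen periodic.*

The periodic words with period $0^i1$ give infinitely many periodic orbits. A word with infinitely many ones and arbitrarily long runs of zeros gives a bounded solution that is not quasi-periodic.

## 4 The mechanism

Assume (A). After a rotation and a rescaling of $a$, $U$ and time, (2.1) becomes
$$\dot a=Ua,\qquad \dot U=\Sigma-aa^\top,\qquad \Sigma=\operatorname{diag}(1,\sigma_2,\dots,\sigma_m).$$
Put $\nu_k=1/\sigma_k$, so that $n<\nu_2<\dots<\nu_m<n+1$. From here on, except in App. E, the indices $j,k,l$ range over $\{2,\dots,m\}$. We write
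$$q=a[1],\quad u=U_{11},\quad \alpha_k=a[k],\quad \lambda_k=U_{kk},\quad \xi_k=U_{1k},\quad \gamma_{kl}=U_{kl}\ \ (k\ne l).$$
The system is then
$$\begin{aligned}
\dot q&=uq+\textstyle\sum_k\xi_k\alpha_k,&\dot u&=1-q^2,&\dot\xi_k&=-q\alpha_k,\\
\dot\alpha_k&=\lambda_k\alpha_k+q\xi_k+\textstyle\sum_{l\ne k}\gamma_{kl}\alpha_l,\qquad&\dot\lambda_k&=\sigma_k-\alpha_k^2,\qquad&\dot\gamma_{kl}&=-\alpha_k\alpha_l .
\end{aligned}\tag{4.1}$$
It is invariant under sign changes of the coordinates of $\mathbb R^m$, and under the reversal $(a,U)(t)\mapsto(a,-U)(-t)$. Isotropy gives the identity
$$\frac{d}{dt}(U^2+aa^\top)=U\Sigma+\Sigma U. \tag{4.2}$$
Its trace shows that solutions are global, also under bounded forcing.

The idea of the construction is as follows. The first mode oscillates and serves as a clock. The other $\lambda_k$ rise linearly from large negative values. If they pass through zero at the right phase of the clock, their modes stay quiet long after becoming unstable. Each then produces a short burst that sends $\lambda_k$ to $-\lambda_k$, and the cycle repeats. The number of clock periods before the bursts carries the symbol.

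### 4.1 The clock

The system $\dot q=uq$, $\dot u=1-q^2$ with $q>0$ conserves $H=\frac12(u^2+q^2)-\log q$. Its nonconstant solutions are periodic, with a period that we denote by $2v(H)$. We place $t=0$ at a maximum of $q$. Then $q$ is even, $u$ is odd, and $q$ decreases on $[0,v]$. The energy $H$ and the *phase* $\theta=t/v\bmod2$ are smooth coordinates.

**Lemma 4.1.** *As $H\to\infty$, we have $v\sim\sqrt{2H}$ and $|v'(H)|\le C/v$, and*
$$v^{-1}(q,u)(\tau/v)\to(\operatorname{sech}\tau,-\tanh\tau)\quad\text{locally uniformly.}$$
*Moreover, $q(1)\le e^{-(1-o(1))v}$, and for $0\le t\le v$,*
$$q(t)\le Cv\,e^{-vt/4},\qquad u(t)=t-v+\int_t^vq^2\ \in[-v,0].$$

In particular, $u/v=\theta-1+O(e^{-cv})$ for $\theta$ in a fixed compact subset of $(0,2)$.

### 4.2 Passing through the threshold

Let $\nu=1/\sigma>1$. Linearizing one mode around the clock gives, for $V=(\alpha,\xi)$,
$$\dot\alpha=\lambda\alpha+q\xi,\qquad\dot\xi=-q\alpha,\qquad\lambda(t)=\lambda(0)+\sigma t. \tag{4.3}$$

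**Lemma 4.2.** *Let $H$ be large.*

1. *There are solutions $V_\pm$ of (4.3), continuous in $(H,\lambda(0))$, such that $|\lambda|^{-\nu}V_\pm\to(0,1)$ as $t\to\pm\infty$. For $t'\le t\le1$, the propagator from $t'$ to $t$ has norm at most $C\big(\frac{1+|t|}{1+|t'|}\big)^\nu$. Both statements are locally uniform in the parameters.*
2. *If $\nu$ is not an integer, there is $d_*>0$ with the following property. Fix $0<d_-<d_*<d_+$, and let $\lambda(0)=-v+dv^{-3}$ with $d\in[d_-,d_+]$. For large $H$ there is a solution $V_0$, linearly independent of $V_+$ and continuous in $(H,d)$, such that*
$$V_-=\rho\,V_++D\,V_0,\qquad0<|\rho|\le e^{-cv},\qquad D(H,d_-)<0<D(H,d_+).$$

A zero of $D$ gives a solution that grows only polynomially in both directions of time.

### 4.3 Flights

We return to (4.1). Fix a compact interval of large energies, and let $N\to\infty$. In Secs. 4.3 and 4.4, constants may depend on this interval, all estimates are uniform, and (4.1) may carry any forcing of norm at most $e^{-N}$.

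Where $q\ne0$, let $H$ and $\theta$ be the energy and phase of $(|q|,u)$. We lift $\theta$ to $\mathbb R$. The *slow state* is $\zeta=(H,\lambda,\xi,\gamma)$. Together with $\theta$, $\alpha$ and the sign of $q$, it determines $Z$. We measure differences of slow states in the norm
$$\|\zeta\|_N=\max\Big\{N|H|,\ |\lambda_k|,\ N^2|\xi_k|,\ \frac{N^3}{\log N}|\gamma_{kl}|\Big\}.$$
A slow state is *admissible* if $H$ lies in the fixed interval, $\xi=O(N^{-2})$ and $\gamma=O(N^{-2}\log N)$.

The *flight map* $\mathrm{Fl}$ from phase $\theta$ to phase $\theta'$ adds $\sigma_kv(H)(\theta'-\theta)$ to each $\lambda_k$ and fixes the other entries.

**Lemma 4.3.** *Let $\Theta$ be an even integer. Start at a phase $\theta$ with $\Theta-\theta\asymp N$, from an admissible state $\zeta^0$ with*
$$\lambda^0_k=\sigma_kv(H^0)(\theta-\Theta)+O(1),\qquad\alpha=o(N^{-2}).$$
*The solution reaches the phase $\Theta$ after a time $\asymp N$, and $\alpha,\xi=O(N^{-2})$ on the way. On arrival, $H$, $\lambda$ and $\gamma$ agree with $\mathrm{Fl}\,\zeta^0$ up to $o(1)$ in $\|\cdot\|_N$, and*
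$$(\operatorname{sgn}(q)\,\alpha_k,\ \xi_k)=\xi_k^0\,|\lambda_k^0|^{-\nu_k}\,V_-(0)+o(N^{-2-\nu_k}).$$
*Here $V_-$ is taken with $\sigma=\sigma_k$ and the arrival values of $H$ and $\lambda_k$. If instead $\theta-\Theta\asymp N$, the same holds backward in time, with $V_+$.*

### 4.4 Bursts

Let $\zeta$ be a slow state at phase $\theta$, and let $(q,u)$ be the corresponding clock point, with $q>0$. Given a sign $\varsigma$, the *burst map* $\mathrm{Bu}_j$ makes the changes
$$H\mapsto H+\frac{2u}{\lambda_j},\quad
\lambda_j\mapsto-\lambda_j,\quad
\xi_j\mapsto-\xi_j-\varsigma\frac{\pi(1+\sigma_j)q}{\lambda_j^2},\quad
\gamma_{jk}\mapsto\frac{\lambda_k+\lambda_j}{\lambda_k-\lambda_j}\,\gamma_{jk},\tag{4.4}$$
and fixes the other entries.

We shoot forward and backward from the middle of a burst. Each mode $k\ne j$ is unstable in one of the two directions, so it needs a shooting parameter $\chi_k$. For $m=2$ these parameters are absent, and so is $\gamma$.

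**Lemma 4.4.** *Let $\zeta$ be admissible, and suppose that for some $T\asymp N$,*
$$\lambda_k=\sigma_kT+O(1)\ \ (k\ge j),\qquad\lambda_k=-\sigma_kT+O(1)\ \ (k<j).$$
*Fix phases $\theta^-<\theta<\theta^+$ with $|\theta^\pm-\theta|\asymp1$, a sign $\varsigma$, and a sign for $q$ at $\theta^-$. For $\chi=(\chi_k)_{k\ne j}\in[-1,1]^{m-2}$, there is a state $Z^*$, continuous in $(\zeta,\theta,\chi)$. There are also numbers $\hat\chi_k\in[-1,1]$, continuous in these data and in the forcing, with $\hat\chi_k=\chi_k$ when $\chi_k=\pm1$.*

*If all $|\hat\chi_k|<1$, the solution through $Z^*$ has the following properties.*

1. *It goes from $\theta^-$ to $\theta^+$ in time $\asymp1$, and $q$ has the prescribed sign at $\theta^-$ and the opposite sign at $\theta^+$. Both $\max\|a\|$ and the value of $\|a\|$ at $Z^*$ equal $\sigma_jT+O(1)$.*
2. *Its slow states at $\theta^-$ and $\theta^+$ are $\mathrm{Fl}\,\zeta$ and $\mathrm{Fl}\,\mathrm{Bu}_j\zeta$, up to $o(1)$ in $\|\cdot\|_N$.*
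3. *At $\theta^+$, we have $\alpha_k=o(N^{-5/2})$ for $k\le j$, and $N^{3/2}(\lambda_k-\lambda_j)\alpha_k=\hat\chi_k+o(1)$ for $k>j$. At $\theta^-$ the same holds with the inequalities on $k$ reversed.*

## 5 Proof of Theorem 3.4

We use a form of the Poincaré–Miranda theorem [14].

**Lemma 5.1.** *Let $\Phi$ be a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$. Suppose that for each $i$, among the points where $\Phi_1=\dots=\Phi_{i-1}=0$, we have $\Phi_i<0$ on the lower $i$-th face and $\Phi_i>0$ on the upper one. Then $\Phi$ has a zero.*

*Proof.* Let $\Pi$ be the projection onto the box. By Brouwer's theorem, $x\mapsto\Pi(x-\Phi(x))$ has a fixed point. At this point, $\Phi_i>0$ forces $x$ onto the lower $i$-th face, and $\Phi_i<0$ forces it onto the upper one. By induction on $i$, neither can happen. ∎

### 5.1 Parameters

Choose $d_\pm$ so that Lemma 4.2 applies to every $\nu_j$. Let $\phi_0$ be a quarter of the smallest gap in $n<\nu_2<\dots<\nu_m<n+1$. Put
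$$K_0=\sum_j\nu_j(\nu_j-n)>0,\qquad K_1=\sum_j\nu_j(\nu_j-n-1)<0 .$$

We use an energy range $[H_-,H_+]$ and a small number $\epsilon_1$, where
$$H_+=C_0H_-,\qquad\epsilon_1=c_0\,v(H_-)^{-4}.$$
The constants $c_0$ and $C_0$, and a constant $Q>1$, depend only on $\Sigma$ and are fixed below. We then take $H_-$ large, and finally $N$ large. The term $o(1)$ refers to $N\to\infty$. We assume that $\|F\|\le e^{-N}$.

First take a finite word $\omega_0,\dots,\omega_{I-1}$. The solution will consist of $2I$ *rounds*. Choose integers $N_r$ such that $N_r+n$ is odd for even $r$ and even for odd $r$, and
$$N_{2i}=Q^{\omega_i}\frac{K_0N}{1+\epsilon_1}+O(1),\qquad N_{2i+1}=Q^{\omega_i}|K_1|N+O(1).$$
Round $r$ runs from the phase $\Theta_r$ to the phase $\Theta_{r+1}=\Theta_r+2N_r$, with $\Theta_0=0$.

For each $j$, the function $\rho_j$ of Lemma 4.2 has constant sign. Set $\varsigma_{0,j}=1$ and $\varsigma_{r+1,j}=-\varsigma_{r,j}\operatorname{sgn}\rho_j$. The prescribed sign of $q$ alternates from one burst to the next.

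### 5.2 Unknowns

Let $\beta_*=4\pi\max q$, where the maximum is over clock orbits with $H\le H_++2$. Round $r$ has the following unknowns:

- an energy $H_r$, in $[H_-,H_+]$ for even $r$ and in $[H_--1,H_++1]$ for odd $r$;
- numbers $d_{r,j}\in[d_-,d_+]$, $\phi_{r,j}\in[-\phi_0,\phi_0]$ and $\beta_{r,j}\in[0,\beta_*]$;
- numbers $\gamma_{r,jk}$ with $|\gamma_{r,jk}|\le N^{-2}\log N$;
- corrections $\psi_{r,j}$ with $\|\psi_{r,j}\|_N\le1$, for $j\ge3$;
- for each burst, the parameters $\chi$ and the time elapsed since the previous burst, in $[0,N^2]$.

Mode $j$ bursts at the phase $\theta_{r,j}=\Theta_r+N_r+\nu_j+\phi_{r,j}$. With $v=v(H_r)$, consider the slow state at phase $\Theta_r$ with entries
$$H_r,\qquad\lambda_j=-v+d_{r,j}v^{-3},\qquad\xi_j=\frac{\varsigma_{r,j}\,\beta_{r,j}}{(\sigma_jvN_r)^2},\qquad\gamma_r .$$
Let $\zeta_{r,2}$ be its image under $\mathrm{Fl}$ at the phase $\theta_{r,2}$. At the phase $\theta_{r,j+1}$, set
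$$\zeta_{r,j+1}=\mathrm{Fl}\,\mathrm{Bu}_j\zeta_{r,j}+\psi_{r,j+1}.$$

Apply Lemma 4.4 to each $\zeta_{r,j}$, with $T=vN_r$. For $\theta^\pm$ we use the consecutive phases obtained by adding $\Theta_r+N_r$ to
$$n,\quad\tfrac12(\nu_2+\nu_3),\quad\dots,\quad\tfrac12(\nu_{m-1}+\nu_m),\quad n+1 .$$
By Lemma 4.3, we continue the first piece of the round backward to $\Theta_r$ and the last piece forward to $\Theta_{r+1}$.

The first burst is placed at time $0$, and its state $Z^*$ is the argument $p$ of the forcing. The time unknowns place the other bursts. We fix $d_0$, $\beta_0$ and $\gamma_0$ arbitrarily in their ranges.

### 5.3 Matching

We require consecutive pieces to agree, in state and in time, at their common phase. At the phases $\Theta_r$ we use the coordinate $d_j=v^3(\lambda_j+v)$ in place of $\lambda_j$. At the last phase $\Theta_{2I}$ we only require $H=H_-$ and $d_j=d_-$.

We now pair each equation with an unknown, in the order needed for Lemma 5.1. All estimates are independent of $I$.

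**Step 1: the amplitudes $\alpha$ between bursts.** Let $\mathcal G$ be the closed set on which all $|\hat\chi_k|\le\frac12$. On $\mathcal G$ all pieces are defined and depend continuously on the unknowns.

Consider the phase between bursts $j$ and $j+1$. By Lemma 4.4, the equation for $\alpha_k$ can be written on $\mathcal G$ as $\hat\chi_k-e_k=0$, with $e_k$ continuous and $o(1)$. Here $\hat\chi_k$ belongs to burst $j$ if $k>j$, and to burst $j+1$ if $k\le j$. Each parameter $\chi_k$ is used exactly once in this way.

By Tietze's theorem, we extend the $e_k$ to the whole box with $|e_k|\le\frac12$. We extend all other equations continuously. The sign condition holds on the faces $\chi_k=\pm1$, and every solution of the equations of this step lies in $\mathcal G$.

**Step 2: the slow states between bursts.** The mismatch is $\psi_{r,j+1}+o(1)$ in $\|\cdot\|_N$. We pair it with $\psi_{r,j+1}$. From now on $\psi=o(1)$. The maps $\mathrm{Fl}$ and $\mathrm{Bu}_j$ are uniformly Lipschitz for $\|\cdot\|_N$ on the states considered, so the corrections contribute only $o(1)$ below.

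**Step 3: the coordinates $d_j$.** Just before its burst, $\lambda_j$ equals
$$L_j=\sigma_jv(N_r+\phi_{r,j})+d_{r,j}v^{-3}+o(1).$$
Let $u_j$ be the value of $u$ at this burst, and put $K=\sum_j\nu_ju_j/v$. By (4.4), round $r$ changes the energy by
$$2K/N_r+o(1/N). \tag{5.1}$$
The half-period therefore becomes $\hat v=v+2v'K/N_r+o(1/N)$. At the phase $\Theta_{r+1}$,
$$\lambda_j=-L_j+\sigma_j\hat v\,(N_r-\nu_j-\phi_{r,j})+o(1).$$
The backward piece of round $r+1$ arrives with $d_j=d_{r+1,j}+o(1)$. So the equation is
$$d_{r,j}+d_{r+1,j}+2\sigma_jv^3\,(v\phi_{r,j}-v'K)+o(1)=0. \tag{5.2}$$
We pair it with $\phi_{r,j}$. Since $|K|\le\sum_j\nu_j$ and $|v'|\le C/v$, the sign condition holds when $H_-$ is large.

**Step 4: the energies.** Lemma 4.1 and the parity of $N_r$ give
$$K=K_{r\bmod2}+\sum_j\nu_j\phi_{r,j}+O(e^{-cv})+o(1).$$
Substituting (5.2), we obtain
$$\Big(1-\frac{v'}v\sum_j\nu_j\Big)K=K_{r\bmod2}-\sum_j\frac{\nu_j^2\,(d_{r,j}+d_{r+1,j})}{2v^4}+O(e^{-cv})+o(1). \tag{5.3}$$

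The energy equation at $\Theta_{2i+1}$ is $H_{2i+1}-H_{2i}+O(1/N)=0$. We pair it with $H_{2i+1}$. Once these equations hold, (5.1) and (5.3) put the equation at $\Theta_{2i+2}$ in the form
$$H_{2i}-H_{2i+2}+\frac{2}{Q^{\omega_i}N}\Big(1-\frac{v'}v\sum_j\nu_j\Big)^{-1}\big(\epsilon_1-\Xi+o(1)\big)=0 .$$
Here $v=v(H_{2i})$ and $c_1v^{-4}\le\Xi\le C_1v^{-4}$, where $c_1$ and $C_1$ depend only on $\Sigma$.

Take $c_0=c_1/2$. Then $\epsilon_1-\Xi<0$ when $H_{2i}=H_-$. Since $v\sim\sqrt{2H}$, a large constant $C_0$ ensures that $\epsilon_1-\Xi>0$ when $H_{2i}=H_+$. So we can pair this equation with $H_{2i}$.

**Step 5: the pairs $(\alpha_j,\xi_j)$ at $\Theta_{r+1}$.** By Steps 3 and 4, both pieces arrive with $(H,d_j)=(H_{r+1},d_{r+1,j})+o(1)$. Let $q_j>0$ be the clock amplitude at burst $j$ of round $r$, and put
$$\beta^+=\beta_{r,j}+\pi(1+\sigma_j)q_j .$$
This number is bounded away from zero and is at most $\frac32\beta_*$. We use (4.4) and Lemma 4.3, and expand the mismatch in the basis $(V_0,V_+)$ of Lemma 4.2. Up to nonzero factors, the two equations are
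$$\beta^+D_j(H_{r+1},d_{r+1,j})+o(1)=0,\qquad
\beta_{r+1,j}-|\rho_j|\Big(\frac{N_{r+1}}{N_r}\Big)^{2+\nu_j}\beta^++o(1)=0 .$$
We pair the first with $d_{r+1,j}$ and the second with $\beta_{r+1,j}$. The ratio $N_{r+1}/N_r$ is bounded in terms of $\Sigma$. So for large $H_-$, the coefficient of $\beta^+$ in the second equation has absolute value in a compact subset of $(0,\frac12]$. Both sign conditions follow.

**Step 6: the entries $\gamma_{jk}$.** Let $j<k$, and put $s=v(\theta_{r,k}-\theta_{r,j})$, which is positive and of order one. At burst $j$, we have $\lambda_k=L_k-\sigma_ks+o(1)$. At burst $k$, we have $\lambda_j=-L_j+\sigma_js+o(1)$. By (4.4), the round multiplies $|\gamma_{jk}|$ by
$$\frac{L_j+L_k-\sigma_ks}{L_j+L_k-\sigma_js}\cdot\frac{L_j-L_k-\sigma_js}{L_j-L_k+\sigma_ks}+o(1/N)
=1-\frac{4\sigma_j\sigma_k\,s}{(\sigma_j^2-\sigma_k^2)\,vN_r}+o(1/N).$$
This is at most $1-c/N$. On the range of $\gamma_{r,jk}$ it gains $cN^{-3}\log N$, while the additive errors are $o(N^{-3}\log N)$. So we can pair the equation for $\gamma_{jk}$ at $\Theta_{r+1}$ with $\gamma_{r+1,jk}$.

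**Step 7: the times.** Each time unknown must equal the total duration of the forward and backward pieces between two bursts. This duration lies in $(0,N^2)$, so the sign condition holds.

### 5.4 End of the proof

Lemma 5.1 gives a zero, and hence a solution of the forced system with $\|Z\|=O(N)$.

Let $\tau_r$ be the time of the first burst of round $r$. The gaps $\tau_{r+1}-\tau_r$ have order $N$. Outside bounded neighborhoods of the $\tau_r$, we have $\|a\|=O(1)$. Both $\|a(\tau_r)\|$ and the maximum of $\|a\|$ in round $r$ equal $\sigma_2v(H_r)N_r+O(1)$. This quantity lies in
$$Q^{\omega_{\lfloor r/2\rfloor}}\,v(H_-)N\cdot[c_2,C_2],$$
where $c_2$ and $C_2$ depend only on $\Sigma$ and not on $Q$. With $Q=2C_2/c_2$, the function $\|a\|^2$ spells the word, with constants independent of the word and of $F$.

For an infinite word, let $I\to\infty$ and take a subsequence along which $p$ and each $\tau_r$ converge. The solutions converge locally uniformly, and Definition 3.1 passes to the limit.

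For a periodic word and $F=0$, we index the rounds cyclically and treat $d_0$, $\beta_0$ and $\gamma_0$ as unknowns. All prescribed signs repeat after two rounds, so the same argument gives a closed orbit. ∎

## 6 Related work

**The edge of stability.** The sharp valley regime and the system (2.1) are due to Berthier [2], who builds on [4, 6]. The coupling theorem of [6] and Triggiano's averaging theorem [18] treat one unstable direction. MacDonald et al. [12] prove convergence rates near a manifold of minimizers of codimension one. The rod flow [16] and the edge flow [13] aim to model the fluctuations themselves. For our losses, Corollary 3.3 limits how long any model can track all trajectories at the scale $\sqrt\varepsilon$ from initial data of finite precision.

**Chaos in gradient descent.** Kong and Tao [10] prove Li–Yorke chaos for losses with small-scale roughness. Chen et al. [1] and Hofmann [8] study period doubling and chaos in low-dimensional models beyond the stability threshold. Liang and Montúfar [11] prove that gradient descent for scalar factorization has entropy at least $\log3$. The chaos found here has a different source. It comes from the interaction of critical modes, and it persists as the amplitude of the motion and the excess of the sharpness over $2/\eta$ tend to zero. To our knowledge, only numerical evidence was available in this regime [4, 7].

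**Techniques.** Building symbolic dynamics from long excursions is classical in celestial mechanics [15]. Solutions that stay near a repelling slow branch are known as canards. The transparency of a hyperbolic secant pulse, which underlies Lemmas 4.2 and 4.4, is familiar from the Rosen–Zener model [17]. The argument of Sec. 5 is in the spirit of covering relations [19], and the forcing in Theorem 3.4 is a form of inverse shadowing [5].

## 7 Conclusion

For nearly isotropic valleys that satisfy the ratio condition, the fluctuations around the central flow are topologically chaotic at leading order. Exponentially many distinguishable spike patterns are compatible with the same central flow.

Two questions remain open. The first is whether typical initial points are chaotic. The second is how far condition (A) can be relaxed. Far from isotropy, a burst in one mode can strongly change the others, and our construction no longer applies.

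# Appendix

## A Proof of Lemma 4.1

Let $A=q(0)$, so that $H=A^2/2-\log A$. The pair $A^{-1}(q,u)(\tau/A)$ solves $q'=uq$, $u'=A^{-2}-q^2$. It therefore converges to $(\operatorname{sech}\tau,-\tanh\tau)$, locally uniformly with its derivatives.

Fix $\epsilon>0$, and choose $\bar\tau$ with $\tanh\bar\tau>1-\epsilon$. Since $\dot u\le1$, we have $u(t)\le-(1-\epsilon)A+t$ for $t\ge\bar\tau/A$. It follows that $v\ge(1-\epsilon)A$ and
$$q(t)\le C_\epsilon A\exp\big(-(1-\epsilon)At+t^2/2\big)\qquad(t\ge0).$$

From $u(v)=0$ we get the formula for $u$, and at $t=0$ it gives $v=\int_0^vq^2$. The interval $[0,\min(v,A)]$ contributes $A(1+o(1))$ to this integral, by dominated convergence. The rest contributes at most $v\,q(A)^2=o(v)$. Hence $v\sim A$, and the bounds on $q$ follow.

Finally, let $\kappa=\partial_A\log q$. Then $\ddot\kappa=-2q^2\kappa$, with $\kappa(0)=1/A$ and $\dot\kappa(0)=0$. The function $G(t)=\int_0^t2q^2|\kappa|$ bounds $|\dot\kappa|$ and satisfies $\dot G\le2q^2(A^{-1}+tG)$. Since $\int_0^vtq^2\le C$, Gronwall's inequality gives $G(v)\le C$. Differentiating $u(v)=0$ with respect to $A$ gives
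$$\dot\kappa(v)+(1-q(v)^2)\,\partial_Av=0 .$$
So $|\partial_Av|\le C$, and $|v'(H)|\le C/v$. ∎

## B Proof of Lemma 4.2

For a nonzero solution of (4.3), define
$$s=\alpha/\xi\in\mathbb R\cup\{\infty\},\qquad b=(\lambda+u)\xi+q\alpha,\qquad w=(\lambda-u)\alpha+q\xi .$$
Direct differentiation gives
$$\dot s=\lambda s+q(1+s^2),\qquad\dot b=(1+\sigma)\xi,\qquad\dot w=\lambda w-(1-\sigma)\alpha,\qquad\tfrac d{dt}\|V\|^2=2\lambda\alpha^2. \tag{B.1}$$
The reversal $(\alpha,\xi)(t)\mapsto(-\alpha,\xi)(-t)$ maps solutions to solutions, with $\lambda(0)$ replaced by $-\lambda(0)$. We take $H$ large enough that $q\le2v$.

**Step 1: the tails.** Where $\lambda\le-10v$, the interval $|s|\le1$ is forward invariant, and solutions in it approach each other at rate at least $6v$. So the solutions started from $s=0$ at times tending to $-\infty$ converge, locally uniformly in the parameters. Their limit satisfies $|s|\le4v/|\lambda|$.

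Whenever $|s|\le1$ and $\lambda\le-10v$,
$$\frac d{dt}\log\frac{|b|}{|\lambda|^{\nu+1}}=\frac{1+\sigma}{\lambda+u+qs}-\frac{1+\sigma}{\lambda}=O(v/\lambda^2).$$
The integral of the right side from $-\infty$ is $O(v/|\lambda|)$. We can therefore normalize the limiting solution so that
$$V_-=|\lambda|^\nu\big((0,1)+O(v/|\lambda|)\big),$$
and $|\xi_-|\asymp|\lambda|^\nu$ for $\lambda\le-10v$, uniformly in $H$. The same estimate, applied to the solutions started from $(\pm1,1)$, bounds the propagator. We define $V_+$ by reversal. This proves item 1.

**Step 2: one pulse of the clock.** Let $\delta=dv^{-3}$. We consider both $\lambda(0)=-v+\delta$ and the reversed problem $\lambda(0)=v-\delta$.

Call the intervals $[2vi-1,2vi+1]$ *windows*, and the intervals between them *gaps*. In a gap, $q\le e^{-cv}$. In a window, $\lambda=\ell v+O(1)$, where the *level* $\ell$ is $-1+2i\sigma$ in the first problem and $1+2i\sigma$ in the second. Only a bounded number of windows lie between the tail of Step 1 and $t=0$. We claim the following.

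> **(P)** Suppose that $\ell<0$, $\ell\ne-1$, and $|s|\le1$ at the entrance of the window. Then $|s|\le Cv^{-2}$ at the exit, and the values of $|\xi|$ at the two ends are comparable. If also $\ell>-1$, then $s\ge e^{-v}$ at the exit.

Center the window at $t=0$. In the window, $u^2+q^2=2H+2\log q=(1+o(1))v^2$. Hence
$$\Gamma:=\lambda^2-u^2-q^2=(\ell^2-1+o(1))v^2 .$$
We have $\Gamma\alpha=(\lambda+u)w-qb$ and $\Gamma\xi=(\lambda-u)b-qw$. So $r=w/b$ satisfies
$$\dot r=\big(\lambda+O(1/v)\big)r+\frac q\Gamma\big(1-\sigma+(1+\sigma)r^2\big),\qquad
s=\frac{(\lambda+u)r-q}{\lambda-u-qr}. \tag{B.2}$$

At the entrance, $u=v+O(1)$ and so $|r|\le C$. Since $\lambda\le-cv$ and $q/\Gamma=O(1/v)$, we get $|r|\le Ce^{-cv(t+1)}+Cv^{-2}$. It follows that $\dot b/b=O(1/v)$, and $|\xi|\asymp|b|/v$ at both ends. At the exit, $u=-v+O(1)$, and (B.2) gives $|s|\le Cv^{-2}$.

If $-1<\ell<0$, the source term in (B.2) is negative, and it is at most $-c/v$ on $[-1/v,0]$. Hence $r(0)\le-cv^{-2}$ and $r(1)\le-cv^{-2}e^{\ell v}$. Since $q(1)\le e^{-(1-o(1))v}$, we obtain $s(1)\ge e^{-v}$. This proves (P). By reversal:

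> **(P′)** If $0<\ell<1$ and $|s|\le1$ at the exit, then $-1<s<0$ at the entrance.

In a gap, as long as $\lambda\le0$ and $|s|\le1$, the quantity $|s|$ increases by at most $o(1)$, and $\xi$ changes by a factor $1+o(1)$.

**Step 3: the solution $V_+$.** We show that
$$|\xi_+(1)|\le|\alpha_+(1)|,\qquad|\alpha_+(1)|\ge cv^\nu. \tag{B.3}$$
We follow the reversed solution from $-\infty$ to $t=-1$. It meets the levels $1-2i\sigma$ with $i\ge1$. Since $\nu$ is not an integer, none of them equals $-1$ or $0$. The last negative level lies in $(-1,0)$: it is $1-2\sigma$ if $\sigma>\frac12$, and it exceeds $-2\sigma$ if $\sigma<\frac12$.

By Step 1 and (P), the solution leaves that window with $e^{-v}\le s\le Cv^{-2}$ and $|\xi|\asymp v^\nu$. In the next gap, $\lambda s\le\dot s\le\lambda s+2q$ as long as $s\le1$. So $s$ stays in $(0,1)$ at least until $\lambda=1$. Once $\lambda\ge1$, the set $\{|s|\ge1\}$ is forward invariant within gaps.

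- If $\sigma>\frac12$, this gap ends at $t=-1$, and the integral of $\lambda$ over it is at least $cv^2$. So $s$ reaches $1$ within the gap.
- If $\sigma<\frac12$, the solution enters the next window with $s\notin(-1,0)$. By (P′), it leaves this window and every later one with $|s|>1$.

In both cases $|s(-1)|\ge1$. The norm of the solution has order $v^\nu$ when $\lambda=0$ and does not decrease afterwards. This proves (B.3).

**Step 4: the solution $V_-$.** Before $t=-1$, this solution meets only levels below $-1$. By (P), and the contraction in the last gap, $|\xi_-(-1)|\asymp v^\nu$ and $|s(-1)|\le e^{-cv}$.

Let $(\alpha,\xi)=V_-/\xi_-(-1)$. Its norm is at most $2$ on $[-1,1]$, where $\lambda=-v+O(1)$. Duhamel's formula in (4.3) and (B.1) gives
$$|\alpha(1)|\le e^{-cv},\qquad|w|\le C/v\ \text{ on }[-1,1].$$

Put $J=-\int_{-1}^1t\,q\alpha\,dt$. Integration by parts gives $\int_{-1}^1\xi=\xi(1)+1-J$. By Lemma 4.1, up to errors $O(e^{-cv})$,
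$$b(-1)=\delta-1-\sigma,\qquad b(1)=(\delta+1+\sigma-2v)\,\xi(1).$$
The equation for $b$ in (B.1) therefore yields
$$(2v-\delta)\,\xi(1)=(1+\sigma)J-\delta+O(e^{-cv}). \tag{B.4}$$

We now estimate $J$. In the time $\tau=vt$, the system (4.3) converges to $\alpha'=-\alpha+\xi\operatorname{sech}\tau$, $\xi'=-\alpha\operatorname{sech}\tau$, which does not increase norms. At $\tau=-\bar\tau$, our solution is within $Ce^{-\bar\tau/4}+e^{-cv}$ of $(0,1)$. Hence, locally uniformly,
$$(\alpha,\xi)(\tau/v)\to\tfrac12(\operatorname{sech}\tau,\ 1-\tanh\tau),$$
since the right side solves the limiting system and tends to $(0,1)$ at $-\infty$. By (B.1),
$$v\,w(\tau/v)\to-\frac{1-\sigma}2\int_{-\infty}^\tau e^{\tau'-\tau}\operatorname{sech}\tau'\,d\tau'<0 .$$

Let $G(t)=\int_{|t|}^1t'q(t')^2\,dt'$. Since the derivative of $\alpha/q$ is $w/q$, integration by parts gives
$$J=-\int_{-1}^1\frac Gq\,w\,dt .$$
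As $q$ decreases in $|t|$, we have $0\le G/q\le Cv^{-1}e^{-cv|t|}$. Moreover $vG/q$ has a positive limit in the time $\tau$. By dominated convergence, $v^3J\to J_0>0$, uniformly in $d$. With $d_*=(1+\sigma)J_0$, equation (B.4) becomes
$$\xi(1)=\frac{d_*-d+o(1)}{2v^4}. \tag{B.5}$$

Next we show that $\alpha(1)>0$. On $[0,1]$ we have $\dot\xi=(\lambda+u)\xi-b$, with $\lambda+u\le-v/2$ and $|b|\le C$. So $|\xi|\le2e^{-vt/2}+C/v$. Since $b(1)=O(v^{-3})$, the equation for $b$ improves its bound to $|b|\le C/v$. As $\xi(0)>0$, it follows that $\xi\ge-Cv^{-2}$ on $[0,1]$. Finally,
$$\frac d{dt}\frac\alpha q=(\lambda-u)\frac\alpha q+\xi,\qquad\int_0^1|\lambda-u|\le C,\qquad\frac{\alpha(0)}{q(0)}\sim\frac1{2v}.$$
Hence $\alpha(1)/q(1)\ge c/v-Cv^{-2}>0$.

**Step 5: the decomposition.** Let $V_0$ be the solution with $V_0(1)=(0,-\xi_-(-1))$. By (B.3), it is linearly independent of $V_+$. Then $V_-=\rho V_++DV_0$, with
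$$\rho=\frac{\xi_-(-1)\,\alpha(1)}{\alpha_+(1)},\qquad D=-\xi(1)+\alpha(1)\frac{\xi_+(1)}{\alpha_+(1)} .$$
Item 2 follows from (B.3), (B.5) and $0<\alpha(1)\le e^{-cv}$. ∎

## C Proof of Lemma 4.3

In this appendix and the next, $\tilde O$ hides powers of $\log N$. The forcing is smaller than every error term, so we omit it. By symmetry we may assume that $q>0$ and that time runs forward.

Choose the origin of time so that the free clock started from $(H^0,\theta)$ reaches $\Theta$ at $t=0$. Put $V_k=(\alpha_k,\xi_k)$ and $\mu(t)=(1+|t|)/N$. We work for $t\le1$, under the bootstrap assumption
$$\|V_k\|\le N^{-2}\mu^{\nu_k}\log N\quad\text{for all }k,$$
which holds initially.

By (4.1), the quantities $\dot H$, $\dot\theta-1/v(H)$, $\dot\lambda_k-\sigma_k$ and $\dot\gamma_{kl}$ are $\tilde O(N^{-4})$. So $H$ changes by $\tilde O(N^{-3})$, the variables $\theta$, $q$ and $\lambda_k$ stay within $\tilde O(N^{-2})$ of their free values, and $\gamma=\tilde O(N^{-2})$.

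Thus $V_k$ solves (4.3) with an error of size $\tilde O(N^{-2})\sum_l\|V_l\|$. Since $\nu_l>\nu_k-1$, this is $\tilde O(N^{-4})\mu^{\nu_k-1}$. By the propagator bound of Lemma 4.2, its contribution at time $t$ is at most
$$\tilde O(N^{-4})\int^t\Big(\frac{\mu(t)}{\mu(t')}\Big)^{\nu_k}\mu(t')^{\nu_k-1}\,dt'=\tilde O(N^{-3})\,\mu(t)^{\nu_k}.$$

Initially, $V_k=\xi^0_k|\lambda_k^0|^{-\nu_k}V_-+o(N^{-2})$. The propagator bound therefore gives
$$V_k(t)=\xi^0_k|\lambda_k^0|^{-\nu_k}V_-(t)+o(N^{-2})\,\mu(t)^{\nu_k}.$$
This closes the bootstrap and shows that $\|V_k\|=O(N^{-2})$. Hence $\gamma$ changes by $O(N^{-3})$, which is $o(1)$ in $\|\cdot\|_N$. The phase $\Theta$ is reached at $t=o(1)$, and the lemma follows. ∎

## D Proof of Lemma 4.4

We mark the entries of $\zeta$ and its clock point with a superscript $0$, and put $L=\lambda_j^0$. We write $\alpha,\lambda,\xi$ for $\alpha_j,\lambda_j,\xi_j$. Throughout, $k,l\ne j$. Define
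$$R=\sqrt{q^2+\xi^2},\qquad b=(\lambda+u)\xi+q\alpha,$$
$$w_k=(\lambda_k-\lambda)\alpha_k+\alpha\gamma_{jk},\qquad b_k=\alpha\alpha_k+(\lambda_k+\lambda)\gamma_{jk}+\xi\xi_k. \tag{D.1}$$
As a linear system for $(\alpha_k,\gamma_{jk})$, (D.1) has determinant $\lambda_k^2-\lambda^2-\alpha^2$. This has order $N^2$ whenever $\lambda^2+\alpha^2\sim L^2$, because $\sigma_k\ne\sigma_j$.

**The state $Z^*$.** By the sign symmetries, we may assume that $\varsigma=1$ and that $q$ is to be negative at $\theta^-$.

Let $(R,u)$ be the clock point with phase $\theta$ and energy $H^0+u^0/L$. Set $q=0$, $\xi=R$ and $\alpha=L$. Choose $\lambda=O(1)$ so that
$$b=L\xi_j^0+\frac{\pi(1+\sigma_j)q^0}{2L}.$$
Take $\lambda_k$, $\xi_k$ and $\gamma_{kl}$ from $\zeta$. Determine $(\alpha_k,\gamma_{jk})$ by
$$w_k=N^{-3/2}\chi_k,\qquad b_k=(\lambda^0_k+L)\gamma^0_{jk}.$$

We stop the forward solution when it reaches the phase $\theta^+$, or when $|w_k|=N^{-3/2}$ for some $k>j$. For $k>j$, let $\hat\chi_k$ be the value of $N^{3/2}w_k$ at that time. For $k<j$, define $\hat\chi_k$ in the same way from the backward solution. Clearly $\hat\chi_k=\chi_k$ when $\chi_k=\pm1$.

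By reversibility, it suffices to analyze the forward solution. We do so up to the stopping time, under the bootstrap assumption that $|\alpha_k|$, $|\xi_k|$ and all entries of $\gamma$ are at most $N^{-2}\log^2N$. Put $t_*=N^{-1}\log^2N$.

**The bursting mode.** On $[0,t_*]$, the derivatives of $R$, $u$ and $\sqrt{\lambda^2+\alpha^2}$ are bounded. So these quantities are $q^0$, $u^0$ and $L$, up to $\tilde O(1/N)$. From (4.1),
$$\dot b=(1+\sigma_j)\xi+\tilde O(N^{-3}),\qquad\dot\xi=(\lambda+u)\xi-b,$$
$$\frac d{dt}\Big(\frac{u^2+R^2}2-\log R\Big)=\frac{u\,\xi^2}{R^2}+\tilde O(N^{-4}).$$
In particular $b=\tilde O(1/N)$. In the time $\tau=Lt$, locally uniformly,
$$(\alpha/L,\ \lambda/L,\ q,\ \xi)=(\operatorname{sech}\tau,\ -\tanh\tau,\ q^0\tanh\tau,\ q^0\operatorname{sech}\tau)+o(1).$$

Since $\dot\lambda\le1$, both $\lambda$ and $\lambda+u$ stay below $-L/2$ for $t\ge1/L$. Duhamel's formula then gives
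$$|\xi|\le Ce^{-Lt/2}+\tilde O(N^{-2}),\qquad|\alpha|\le CLe^{-Lt/3}+\tilde O(N^{-3}).$$
It follows that $q$ is positive for $t\ge1/L$, and that
$$L\int_0^{t_*}\xi=\frac\pi2q^0+o(1),\qquad L\int_0^{t_*}\frac{\xi^2}{R^2}=1+o(1).$$

At time $t_*$, the phase is therefore $\theta+o(1)$, and
$$H=H^0+\frac{2u^0}L+o(1/N),\qquad\lambda=-L+\tilde O(1/N),\qquad\alpha=\tilde O(N^{-3}),$$
$$\xi=\frac{b-q\alpha}{\lambda+u}=-\xi_j^0-\frac{\pi(1+\sigma_j)q^0}{L^2}+o(N^{-2}).$$
These are the first three formulas of (4.4).

For a bounded time after $t_*$, the norm of $(\alpha,\xi)$ grows by at most $\tilde O(N^{-4})$. So $\alpha$ remains $\tilde O(N^{-3})$, and $\xi$ changes by $\tilde O(N^{-3})$. The clock and the diagonal entries follow their free motion up to $\tilde O(N^{-4})$.

**The other modes.** Differentiating $w_k$ gives
$$\dot w_k=\lambda_kw_k+(\lambda_k-\lambda)q\xi_k+\tilde O(N^{-2})=\lambda_kw_k+\tilde O(N^{-1}).$$
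On $|w_k|=N^{-3/2}$, the first term dominates. For $k>j$, the solution crosses this boundary strictly outward. For $k<j$, it moves strictly inward, and $w_k=\tilde O(N^{-2})$ after time $t_*$. The crossing of the phase $\theta^+$ is also strict. Hence the stopping time and the $\hat\chi_k$ are continuous.

The $(j,k)$ entry of $U^2+aa^\top$ is $b_k+\tilde O(N^{-4})$. By (4.2), $b_k$ changes by $\tilde O(N^{-3})$ on $[0,t_*]$. Solving (D.1) gives
$$|\alpha_k|+|\gamma_{jk}|=O(N^{-2}\log N)\ \text{ on }[0,t_*],\qquad
\gamma_{jk}(t_*)=\frac{\lambda_k^0+L}{\lambda_k^0-L}\,\gamma^0_{jk}+\tilde O(N^{-4}).$$
This is the last formula of (4.4). On the same interval, $\xi_k$ changes by $\tilde O(N^{-3})$ and $\gamma_{kl}$ changes by $\tilde O(N^{-5})$.

After $t_*$, we have $(\lambda_k-\lambda)\alpha_k=w_k+\tilde O(N^{-5})$, so $\alpha_k=O(N^{-5/2})$. Hence $\xi_k$ changes by $O(N^{-5/2})$ and $\gamma$ changes by $O(N^{-5})$. This closes the bootstrap. If all $|\hat\chi_k|<1$, both solutions stop at their target phases, and the estimates above give items 1–3. ∎

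## E Proof of Theorem 3.2

Fix a pair that satisfies (A). Let $\mathcal X_0$ be its vector field, and take $\delta_0$ and $R_0$ from Theorem 3.4. Consider the pairs with $\mathcal M\succ0$ and $\Sigma\succ0$ for which $\|\mathcal X-\mathcal X_0\|<\delta_0/2$ on the closed ball of radius $R_0+3$. We let $\mathcal O_m$ be the union of these open sets.

**Coordinates.** Let $E(y):\mathbb R^m\to X$ be a smooth family of isometries onto the spectral subspace of the top $m$ eigenvalues of $S(y)$, with $E(y_*)=E_*$. Put
$$G(y)=E^\top SE-\tfrac2\eta\,\mathrm{Id},\qquad\Psi_y[\delta y]=E^\top DS(y)[\delta y]\,E .$$
Since $(S-\frac2\eta\mathrm{Id})E=EG$, we have $DG=\Psi_y+O(\|G\|)$. So $G$ is a submersion near $y_*$, and $\mathcal Y=\{G=0\}$ is a manifold with tangent spaces $\ker\Psi_y$.

Along a trajectory, define
$$a(k)=(-1)^k\varepsilon^{-1/2}E^\top x,\qquad U(k)=\varepsilon^{-1/2}G(y),\qquad x^\perp=x-EE^\top x .$$
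Fix a smooth right inverse of $G$ that sends $0$ to $y_*$. Each $p$ with $\|p\|\le R_0+2$ then determines an initial point with $Z(0)=p$ and $x^\perp(0)=0$.

**One step.** Suppose that $\|Z\|\le R_0+3$, that $y$ is near $y_*$, and that $\|x^\perp\|\le C'\varepsilon$. Taylor's formula gives
$$x(k+1)=(\mathrm{Id}-\eta S)x-\tfrac\eta2\nabla_x^3g[x,x]-\varepsilon\eta\nabla_xh+O(\varepsilon^{3/2}),$$
$$y(k+1)=y-\varepsilon\eta\big(\nabla_yh+\tfrac12\Psi_y^*[aa^\top]\big)+O(\varepsilon^{3/2}), \tag{E.1}$$
with derivatives evaluated at $(0,y)$. The operator $\mathrm{Id}-\eta S$ is a uniform contraction on the orthogonal complement of the range of $E$, and $E$ changes by $O(\varepsilon)$ in one step. So the bound on $x^\perp$ persists if $C'$ is large and $\varepsilon$ is small. Moreover,
$$a(k+1)=a+\sqrt\varepsilon\,\eta\,Ua+(-1)^k\sqrt\varepsilon\,P(a,y)+O(\varepsilon),$$
where $P=\eta E^\top\big(\frac12\nabla_x^3g[Ea,Ea]+\nabla_xh\big)$. Over two steps, the alternating terms cancel up to $O(\varepsilon)$. Together with (E.1), this gives
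$$Z(k+2)=Z(k)+2\sqrt\varepsilon\,\big[\mathcal X(Z(k))+O(\sqrt\varepsilon+\|y(k)-y_*\|)\big].$$

**The forcing.** Let $\bar Z(t_2)$ be the linear interpolation of the even iterates, with $Z(k)$ placed at $t_2=\sqrt\varepsilon\,k$. Choose a small $r_0>0$, and then $\varepsilon_0$. As long as the even iterates so far satisfy $\|Z\|\le R_0+2$ and $\|y-y_*\|\le2r_0$, we have
$$\|\partial_{t_2}\bar Z-\mathcal X_0(\bar Z)\|\le\delta_0 .$$

Let $F(t_2,p)$ be this defect, multiplied by a continuous cutoff of the running maxima of $\|Z\|$ and $\|y-y_*\|$ over the even iterates. The cutoff equals $1$ when these maxima are at most $R_0+1$ and $r_0$. It vanishes once either reaches $R_0+2$ or $2r_0$, respectively. We set $F=0$ for $t_2<0$. Then $F$ is a forcing with $\|F\|\le\delta_0$.

Theorem 3.4 gives a state $p$ whose forced solution stays in the ball of radius $R_0$ and spells $\omega$. By induction on the even steps, this solution equals $\bar Z$ for as long as $\|y-y_*\|\le r_0$.

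**Motion along the valley.** Let $\bar y$ be the point of $\mathcal Y$ nearest to $y$. Since $U$ is bounded, $\|y-\bar y\|=O(\sqrt\varepsilon)$. The differential of $y\mapsto\bar y$ is the orthogonal projection onto $\ker\Psi_{\bar y}$, up to $O(\sqrt\varepsilon)$. This projection annihilates the range of $\Psi_{\bar y}^*$. So (E.1) gives
$$\bar y(k+1)=\bar y(k)-\varepsilon\eta\nabla_{\mathcal Y}h(0,\bar y(k))+O(\varepsilon^{3/2}).$$

Choose $T_0$ so that $y_0$ stays within $r_0/2$ of $y_*$ on $[0,T_0]$. Gronwall's inequality gives item 1 of the theorem, and keeps the cutoff equal to $1$ up to step $T_0/\varepsilon$. If $y_*$ is a nondegenerate local minimizer and $r_0$ is small, then
$$\|\bar y(k+1)-y_*\|\le(1-c\varepsilon)\|\bar y(k)-y_*\|+C\varepsilon^{3/2},$$
so both conclusions hold for all $k$.

Finally, Taylor's formula gives
$$\mathcal E=\frac{\|a\|^2}\eta+O(\sqrt\varepsilon)=\frac{\|x\|^2}{\eta\varepsilon}+O(\sqrt\varepsilon).$$
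So $\mathcal E$ spells $\omega$, after the thresholds $M_1,\dots,M_4$ are divided by $\eta$ and slightly relaxed. ∎
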